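# Learning Unknown Permutation Symmetries at a Nearly Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance under a group of permutations can greatly reduce the data needed to learn, provided that the group is known. We study the statistical cost of not knowing it. There are $2^{\Theta(D^2)}$ permutation groups on $D$ variables, so standard model selection from $n$ samples adds order $D^2/n$ to the excess risk. Our main result shows that, for kernel ridge regression, the correct order is $\min\{D\log n,D^2\}/n$. Hold-out selection over all permutation groups attains this remainder for every bounded kernel and every distribution with bounded outputs, and no estimator improves on it when $n\ge D^3$. The nearly linear cost extends to output averaging, weight sharing, and networks trained by noisy gradient descent on an augmented loss. For unrestricted learners, the quadratic cost is unavoidable. The upper bounds follow from one approximation theorem: averages over any permutation group can be simulated to accuracy $\varepsilon$ using a fixed list of $(D/\varepsilon)^{O(D)}$ groups.

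## 1 Introduction

Symmetry is among the oldest forms of prior knowledge in machine learning. In many problems it acts by **permutations**, such as shifts of a signal, reorderings of a set, or relabelings of a graph. Once the group is specified, there are several ways to exploit it. One can average a kernel over the group (Haasdonk and Burkhardt, 2007), augment the training data, average the outputs of a trained model, or share the weights of a network (Ravanbakhsh et al., 2017; Maron et al., 2019). Often, however, the right group is not evident, and one would like to **learn** it from the same data.

The benefit of a known group is well understood for kernel methods. Mei et al. (2021) find gains in sample complexity that are polynomial in the dimension. Bietti et al. (2021) treat arbitrary permutation groups $G$, and show that the effective sample size is asymptotically multiplied by $|G|$. Tahmasebi and Jegelka (2023) extend this picture to compact manifolds. In these works the group is an input to the algorithm, which leaves open how much of the gain survives when it is unknown.

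Christie and Aston (2024) show that the exponent of the nonparametric rate can adapt to an unknown symmetry. A finite group does not change that exponent, so permutations call for a finite-sample analysis. The standard tool is model selection, whose cost is the logarithm of the number of candidates. For the subgroups of the symmetric group $S_D$, this logarithm has order $D^2$ (Pyber, 1993). That is as much as it costs to fit a general quadratic function with no symmetry at all.

We show that this count is misleading. Most subgroups of $S_D$ need many generators, but the methods above use a group only through a limited number of averages. These averages are reproduced by a random subgroup of a special form. It is generated by two arbitrary permutations, together with logarithmically many permutations that lie in a common solvable group. Each of the latter takes only $O(D)$ bits to describe.

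Our main contribution is an oracle inequality for kernel ridge regression (KRR) over all subgroups of $S_D$. Its leading constant is arbitrarily close to one, and its remainder has order $\min\{D\log n,D^2\}/n$. We prove a matching lower bound. No invariance of the input distribution, separation between groups, or exact symmetry of the target is needed. A second contribution is to obtain a nearly linear cost for the other three methods, and to show that it fails for learners with unrestricted access to the group. Our results concern sample complexity: the estimators use exhaustive search.

Section 2 fixes notation, and Section 3 describes the estimators. Section 4 states the results and compares them with earlier work. Section 5 concludes. All proofs are in the appendices.

## 2 Background

Throughout, $D\ge2$, logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change from line to line.

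**Regression and excess risk.** Let $\rho$ be a distribution on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_*(x)=\mathbb E[y\mid x]$. The excess risk of $f$ is
$$
\mathcal E(f)=\mathbb E(f(x)-y)^2-\mathbb E(f_*(x)-y)^2=\|f-f_*\|_{L^2(\rho_X)}^2 .
$$
We observe $n=m+m'$ independent samples. They are split into a training set $(x_i,y_i)_{i=1}^m$ and a validation set $(x_i',y_i')_{i=1}^{m'}$. Given finitely many predictors built from the training set, *hold-out selection* returns one with the smallest squared error on the validation set.

**Group averages.** We let $S_D$ act on $X$. The basic example is the permutation of coordinates in $\mathbb R^D$. Any other action is allowed, such as the relabeling of graphs with $D$ vertices. For a nonempty $A\subset S_D$ and a map $\psi$ from $S_D$ to a Hilbert space, we write
$$
\bar\psi(A)=\frac1{|A|}\sum_{g\in A}\psi(g).
$$
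Let $\pi$ be an orthogonal representation of a finite group $G$ on a real Hilbert space. For a subgroup $H\le G$, the operator
$$
P_H=\frac1{|H|}\sum_{h\in H}\pi(h)
$$
is the orthogonal projection onto the vectors fixed by $H$. It satisfies $P_H\pi(h)=\pi(h)P_H=P_H$ for $h\in H$.

## 3 Learning the symmetry from data

In this section we describe four ways of using a group, each combined with hold-out selection.

### 3.1 Kernel ridge regression with an unknown group

Let $k$ be a kernel on $X$, with reproducing kernel Hilbert space $\mathcal H$. For a nonempty $A\subset S_D$, define
$$
\Phi_A(x)=\frac1{|A|}\sum_{g\in A}k(gx,\cdot),\qquad k_A(x,x')=\langle\Phi_A(x),\Phi_A(x')\rangle_{\mathcal H}.
$$
If $A=G$ is a group and $k(gx,gx')=k(x,x')$, then $k_G(x,x')=|G|^{-1}\sum_{g\in G}k(gx,x')$. This is the invariant kernel of Bietti et al. (2021). KRR with kernel $k_A$ computes
$$
\hat w_{A,\lambda}=\operatorname*{argmin}_{w\in\mathcal H}\ \frac1m\sum_{i=1}^m\big(\langle w,\Phi_A(x_i)\rangle-y_i\big)^2+\lambda\|w\|^2 .\tag{1}
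$$
We denote by $\hat f_{A,\lambda}$ the function $x\mapsto\langle\hat w_{A,\lambda},\Phi_A(x)\rangle$, clipped to $[-1,1]$.

Fix a finite grid $\Lambda\subset[\lambda_0,1]$, where $\lambda_0>0$. Our estimator is hold-out selection among the $\hat f_{G,\lambda}$, over all subgroups $G\le S_D$ and all $\lambda\in\Lambda$.

### 3.2 Augmentation, output averaging and weight sharing

All predictors below take values in $[-1,1]$, and all learning rules are measurable and possibly randomized.

**Data augmentation.** An *averaging learner* with $T$ rounds and noise level $\sigma\in(0,1]$ has full access to the training set. It accesses a set $A\subset S_D$ only through queries. In round $t$ it chooses a map $\psi_t:S_D\to\mathbb R^p$ with $\max_g\|\psi_t(g)\|\le1$, and receives
$$
\bar\psi_t(A)+\sigma\xi_t,\qquad \xi_t\sim N(0,I_p)\ \text{independently}.\tag{2}
$$
The query may depend on the data, the internal randomness and all earlier answers. The dimension $p$ is arbitrary. After $T$ rounds, the learner outputs a predictor $\hat f_A$.

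The main example is a network with $p$ weights, trained by noisy gradient descent on the loss averaged over $A$. Here $\psi_t(g)$ is the gradient on a mini-batch whose inputs have been transformed by $g$, rescaled or clipped to have norm at most one.

For an integer $s\ge1$, define the lists of groups and cosets
$$
\begin{aligned}
\mathcal L_s&=\big\{\langle a,b,h_1,\dots,h_s\rangle:\ a,b,h_1,\dots,h_s\in S_D,\ \langle h_1,\dots,h_s\rangle\text{ is solvable}\big\},\\
\mathcal C_s&=\{gH:\ g\in S_D,\ H\in\mathcal L_s\}.
\end{aligned}\tag{3}
$$
We run the learner once for each $A\in\mathcal C_s$, and apply hold-out selection.

**Output averaging.** Given any predictor $\tilde f$ built from the training set, let $\hat f_G(x)=|G|^{-1}\sum_{g\in G}\tilde f(gx)$. We apply hold-out selection over all $G\le S_D$.

**Weight sharing.** Let $\pi$ be an orthogonal representation of $S_D$ on a parameter space $\mathbb R^q$, and let $W_G$ be the subspace fixed by $G$. For instance, the linear layers between tensors of order $r$ form such a representation with $q=D^{2r}$, and $W_G$ consists of the $G$-equivariant layers. Consider any learner that maps the training set and a subspace $W$ to a predictor. Write $\hat f_G$ for its output on $W_G$. We run it once for each distinct subspace $W_G$, and apply hold-out selection.

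### 3.3 Related approaches

In practice, invariances have been learned through the marginal likelihood (van der Wilk et al., 2018), parametrized augmentations (Benton et al., 2020), and meta-learned weight sharing (Zhou et al., 2021). Choosing a group for output averaging by its empirical error is the approach of Christie and Aston (2024).

The estimator of Section 3.1 is an instance of learning the kernel. Srebro and Ben-David (2006) bound the cost of doing so by covering the family of kernels. Huang et al. (2025) treat a fixed kernel composed with a learned linear map by covering the set of maps. Our proof follows this covering scheme. The difficulty is to find a small cover, since the subgroups of $S_D$ form a discrete family with no low-dimensional parametrization.

## 4 Theoretical results

We first give the excess risk bound for KRR, then those for the other learners, and then the lower bounds. The approximation theorem behind the upper bounds is stated in Section 4.4.

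### 4.1 Kernel ridge regression: excess risk bound

**Assumption 1.** We assume that:

1. (Bounded outputs.) $|y|\le1$ almost surely.
2. (Group action.) $S_D$ acts on $X$ by measurable maps.
3. (Bounded kernel.) Whenever a kernel is used, it is measurable and $k(x,x)\le1$ for all $x$.

Other finite bounds reduce to these by rescaling. Neither $\rho_X$, $f_*$ nor $k$ is assumed to have any symmetry. The following theorem is proved in Appendix B.2.

**Theorem 1.** *Under Assumption 1, the estimator $\hat f$ of Section 3.1 satisfies, for every $\eta\in(0,1]$,*
$$
\mathbb E\,\mathcal E(\hat f)\le(1+\eta)\min_{G\le S_D,\ \lambda\in\Lambda}\mathbb E\,\mathcal E(\hat f_{G,\lambda})
+C\,\frac{\min\{D\log(Dn/\lambda_0),\,D^2\}+\log|\Lambda|}{\eta\,m'} .
$$

For an even split with $n\ge D$, and a dyadic grid with $1/\lambda_0$ polynomial in $n$, the remainder has order $\min\{D\log n,D^2\}/(\eta n)$.

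**Remark 1 (Keeping the whole gain).** The comparison is with the actual risk of KRR that is given the best group and the $m$ training points. If this risk is much larger than $D\log(n)/m'$, we can let $\eta$ tend to zero. The gain from invariance is then retained, including its leading constant.

**Remark 2 (Effective dimension).** Let $\Sigma_G=\mathbb E[\Phi_G(x)\otimes\Phi_G(x)]$ and $\mathcal N_G(\lambda)=\operatorname{Tr}[\Sigma_G(\Sigma_G+\lambda I)^{-1}]$. Suppose that $f_*=\langle w,\Phi_G(\cdot)\rangle$ almost surely. Theorem 1 of Mourtada and Rosasco (2022), for features of norm at most one and conditional variance at most one, gives
$$
\mathbb E\,\mathcal E(\hat f_{G,\lambda})\le\Big(1+\frac1{\lambda m}\Big)^2\lambda\|w\|^2+\Big(1+\frac1{\lambda m}\Big)\frac{\mathcal N_G(\lambda)}m .\tag{4}
$$
Thus, not knowing $G$ adds $O(D\log n)$ to the effective dimension.

For example, take the quadratic kernel on the unit ball of $\mathbb R^D$. A transitive group has at most $D$ orbits on pairs of coordinates, so $\mathcal N_G(\lambda)\le D$. Without symmetry, the effective dimension can have order $D^2$. A union bound over subgroups cancels this gain, while Theorem 1 preserves it up to a logarithm.

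### 4.2 Beyond kernel methods

The next two theorems are proved in Appendix B.3.

**Theorem 2.** *Suppose Assumption 1 holds, and fix an averaging learner with $T$ rounds and noise level $\sigma$. Let $s=\lceil\log_2(D^4Tm'^2/\sigma^2)\rceil$, and let $\hat f$ be obtained by hold-out selection among $\{\hat f_A:A\in\mathcal C_s\}$. For every $\eta\in(0,1]$,*
$$
\mathbb E\,\mathcal E(\hat f)\le(1+\eta)\min_{G\le S_D}\mathbb E\,\mathcal E(\hat f_G)+C\,\frac{D\log(DTm'/\sigma)}{\eta\,m'} .
$$

**Remark 3 (Nonconvex training).** The theorem needs no convexity, smoothness or stability of the training dynamics, and the bound does not involve the number of weights. The noise may be polynomially small. The queries (2) are full averages, so the theorem does not cover a learner that sees individual random elements of $G$.

**Theorem 3.** *Suppose Assumption 1 holds, and let $\hat f$ be the output averaging or the weight sharing estimator of Section 3.2. For every $\eta\in(0,1]$,*
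$$
\mathbb E\,\mathcal E(\hat f)\le(1+\eta)\min_{G\le S_D}\mathbb E\,\mathcal E(\hat f_G)+\frac{CD}{\eta\,m'}\times
\begin{cases}\log(Dm')&\text{for output averaging},\\ \log(Dq)&\text{for weight sharing}.\end{cases}
$$
*In the second case, there are at most $(Dq)^{CD}$ distinct subspaces $W_G$.*

### 4.3 Lower bounds

One construction shows both that Theorems 1 and 2 are sharp and that some restriction on the learner is necessary. Here $S_D$ permutes the coordinates of $X=\{0,1\}^D$. The proof is in Appendix C.

**Theorem 4.** *Let $D\ge8$, let $1\le\ell\le D/4$ be an integer, and let $n\ge D\ell$ and $1\le m\le n$. Set $\nu=\min\{D,2^{\ell+1}\}$. There is a finite family of distributions $\rho_a$ on $X\times\{-1,1\}$ with a common input marginal, each invariant under a group $G_a\le S_D$, such that the following hold.*

1. *Every estimator based on $n$ samples satisfies $\max_a\mathbb E_{\rho_a}\mathcal E(\hat f)\ge D\ell/(512n)$.*
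2. *Given $G_a$ and $m$ samples, averaging the labels within each orbit has expected excess risk at most $2\nu/m$.*
3. *If $n\ge D^28^\ell$, then KRR with $k(x,x')=e^{-\|x-x'\|^2}$ satisfies $\mathbb E_{\rho_a}\mathcal E(\hat f_{G_a,1/m})\le4\nu/m$.*
4. *If $n\ge D^28^\ell$, there is an averaging learner, independent of $a$, with $T=1$ and $\sigma=n^{-3}$, such that $\mathbb E_{\rho_a}\mathcal E(\hat f_{G_a})\le4\nu/m$.*

**Remark 4 (Optimality).** Let $m=m'=n/2$. Suppose that, for every distribution, an estimator has risk at most $C_0$ times that of the known-group learner in part 3 or part 4, plus a remainder $R$. Then
$$
R\ge\frac{D\ell/512-8C_0\nu}{n}.
$$
For $n\ge D^3$, choose $\ell=\min\{\lfloor D/4\rfloor,\lfloor\log_8(n/D^2)\rfloor\}$, which has order $\min\{D,\log n\}$. Since $\nu\le D$, once $D$ exceeds a constant depending on $C_0$ we obtain
$$
R\ge\frac{\min\{D\log n,\,D^2\}}{Cn}.
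$$
This matches Theorem 1, and it matches Theorem 2 when $\log n\le D$. The choice $\ell=1$ shows that the cost must be additive: the known-group risk is then $O(1/n)$, while every estimator pays order $D/n$.

**Remark 5 (Unrestricted learners).** Take $\ell=\lfloor D/4\rfloor$ and $n=2m\ge D^2$ in parts 1 and 2. A learner that knows the exact orbits has risk $O(D/n)$, while every estimator that is not given the group pays order $D^2/n$. So the quadratic cost is unavoidable for general learners, even at polynomial sample sizes.

### 4.4 A short list of groups simulates all the others

The following result involves no data. It is proved in Appendix A.

**Theorem 5.** *There is an absolute constant $c_1$ such that the following hold for every $s\ge1$, with $\varepsilon_s=c_1D^42^{-s}$.*

1. *The lists (3) satisfy $\log|\mathcal L_s|\le\log|\mathcal C_s|\le CD(s+\log D)$.*
2. *Every $G\le S_D$ has a random subgroup $H\in\mathcal L_s$, whose law depends only on $G$ and $s$, such that*
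$$
\mathbb E\,\|P_Hv-P_Gv\|^2\le\varepsilon_s\|v\|^2
$$
*for every orthogonal representation of $G$ on a Hilbert space and every vector $v$.*
3. *Let $A=gH\in\mathcal C_s$, where $g$ is uniform on $G$ and independent of $H$. Every map $\psi$ from $S_D$ to a Hilbert space satisfies*
$$
\mathbb E\,\|\bar\psi(A)-\bar\psi(G)\|^2\le\varepsilon_s\max_{g'}\|\psi(g')\|^2 .
$$

**Remark 6 (An elementary version).** The proof uses results that depend on the classification of finite simple groups. These serve only to remove a factor $\log D$. Indeed, by Lemma 1 below, the subgroup generated by $s$ uniform elements of $G$ satisfies parts 2 and 3 with error $2^{-s}$. Such subgroups have at most $(D!)^{s+1}$ cosets in total. This version holds for any finite group $\Gamma$ in place of $S_D$, with at most $|\Gamma|^{s+1}$ cosets.

### 4.5 Comparison with other works

For selection among all permutation groups, the best previous distribution-free guarantee that we know is the finite-class bound combined with the count of Pyber (1993). Its remainder is $D^2/n$. Bounds in terms of the logarithm of the number of candidate groups also appear in covariance estimation (Thornton, 2026). The adaptive rates of Christie and Aston (2024) depend on the group through the dimension of its orbits, which is zero in our setting.

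Soleymani et al. (2026) give polynomial-time algorithms for learning with exact invariances and for symmetry discovery. Our results are complementary. We allow unlimited computation, and determine the cost uniformly over distributions, including those for which the group cannot be identified from the sample.

Random subsets that approximate a group average go back to Erdős and Rényi (1965) and Alon and Roichman (1994). Tahmasebi and Weber (2026) use such approximations for test-time symmetrization. Bounds of Alon–Roichman type control all vectors simultaneously. The subset must then generate $G$, so these bounds cannot reduce the number of candidates. Theorem 5 controls each vector in expectation, which allows $H$ to be much smaller than $G$.

Finally, Pyber (1993) counts permutation groups using the theorem of Aschbacher and Guralnick (1982) that a finite group is generated by a solvable subgroup and one more element. We borrow this strategy. Approximating averages also requires a spectral gap, which we obtain by bounding word lengths in Lemma 2.

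## 5 Conclusion

We determined the cost of adapting KRR to an unknown permutation symmetry. It amounts to $\min\{D\log n,D^2\}$ additional degrees of freedom, and hold-out selection attains it. A nearly linear cost also holds for output averaging, weight sharing and noisy training on an augmented loss. It becomes quadratic for learners that can use the group arbitrarily.

The main remaining question is computational, since our list of candidates is still exponential in $D$. It would be interesting to find conditions on the data under which it can be searched efficiently.

## References

- E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.
- N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms* 5, 1994.
- M. Aschbacher and R. Guralnick. Solvable generation of groups and Sylow subgroups of the lower central series. *J. Algebra* 77, 1982.
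- G. Benton, M. Finzi, P. Izmailov and A. G. Wilson. Learning invariances in neural networks from training data. *NeurIPS*, 2020.
- A. Bietti, L. Venturi and J. Bruna. On the sample complexity of learning under invariance and geometric stability. *NeurIPS*, 2021.
- L. G. Christie and J. A. D. Aston. Symmetry: a general structure in nonparametric regression. arXiv:2404.12943, 2024.
- F. Dalla Volta and A. Lucchini. Generation of almost simple groups. *J. Algebra* 178, 1995.
- J. D. Dixon. The Fitting subgroup of a linear solvable group. *J. Austral. Math. Soc.* 7, 1967.
- P. Erdős and A. Rényi. Probabilistic methods in group theory. *J. Analyse Math.* 14, 1965.
- W. Feit and J. G. Thompson. Solvability of groups of odd order. *Pacific J. Math.* 13, 1963.
- M. Garonzi, D. Levy, A. Maróti and I. Simion. Factorizations of finite groups by conjugate subgroups which are solvable or nilpotent. *J. Algebra Appl.* 16, 2017.
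- W. Gaschütz. Zu einem von B. H. und H. Neumann gestellten Problem. *Math. Nachr.* 14, 1955.
- B. Haasdonk and H. Burkhardt. Invariant kernel functions for pattern analysis and machine learning. *Machine Learning* 68, 2007.
- S. Huang, H. Labarrière, E. De Vito, T. Poggio and L. Rosasco. Learning multi-index models with hyper-kernel ridge regression. arXiv:2510.02532, 2025.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- M. W. Liebeck and A. Shalev. Diameters of finite simple groups: sharp bounds and applications. *Ann. of Math.* 154, 2001.
- A. Lucchini and F. Menegazzo. Generators for finite groups with a unique minimal normal subgroup. *Rend. Sem. Mat. Univ. Padova* 98, 1997.
- H. Maron, E. Fetaya, N. Segol and Y. Lipman. On the universality of invariant networks. *ICML*, 2019.
- S. Mei, T. Misiakiewicz and A. Montanari. Learning with invariances in random features and kernel models. *COLT*, 2021.
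- J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.* 360, 2022.
- L. Pyber. Enumerating finite groups of given order. *Ann. of Math.* 137, 1993.
- S. Ravanbakhsh, J. Schneider and B. Póczos. Equivariance through parameter-sharing. *ICML*, 2017.
- A. Soleymani, B. Tahmasebi, P. Jaillet and S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.
- N. Srebro and S. Ben-David. Learning bounds for support vector machines with learned kernels. *COLT*, 2006.
- B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.
- B. Tahmasebi and M. Weber. Test-time symmetrization: scaling laws for model-agnostic learning under structure. arXiv:2611.24032, 2026.
- M. A. Thornton. Symmetry-aware convex shrinkage for high-dimensional covariance estimation. arXiv:2605.17111, 2026.
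- M. van der Wilk, M. Bauer, S. T. John and J. Hensman. Learning invariances using the marginal likelihood. *NeurIPS*, 2018.
- A. Zhou, T. Knowles and C. Finn. Meta-learning symmetries by reparameterization. *ICLR*, 2021.

## Appendix A. Preliminary lemmas and proof of Theorem 5

### A.1 Results from finite group theory

We use the following published facts.

- **(F1)** A solvable subgroup of $S_D$ has order at most $24^{(D-1)/3}\le3^D$ (Dixon, 1967).
- **(F2)** The group $S_D$ has at most $e^{CD}$ conjugacy classes of maximal solvable subgroups, and at most $e^{CD^2}$ subgroups (Pyber, 1993).
- **(F3)** Every group of odd order is solvable (Feit and Thompson, 1963).
- **(F4)** Let $U$ be a finite nonabelian simple group and let $1\ne z\in U$. Every element of $U$ is a product of at most $C\log|U|$ conjugates of $z$ (Liebeck and Shalev, 2001).
- **(F5)** Let $U$ be a finite nonabelian simple group and let $\alpha_1,\alpha_2\in\operatorname{Aut}(U)$. There are $\iota_1,\iota_2\in\operatorname{Inn}(U)$ such that $\langle\iota_1\alpha_1,\iota_2\alpha_2\rangle\supseteq\operatorname{Inn}(U)$.

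Fact (F5) combines two results. By Dalla Volta and Lucchini (1995), a group $M$ between $\operatorname{Inn}(U)$ and $\operatorname{Aut}(U)$ is generated by two elements whenever $M/\operatorname{Inn}(U)$ is. By Gaschütz (1955), every generating pair of the quotient then lifts to a generating pair of $M$. One applies this to $M=\langle\operatorname{Inn}(U),\alpha_1,\alpha_2\rangle$.

### A.2 Random generators

The first lemma is a Hilbert space form of the second moment argument of Erdős and Rényi (1965).

**Lemma 1.** *Let $\pi$ be an orthogonal representation of a finite group $G$, let $B\le G$, and let $h_1,\dots,h_s$ be independent and uniform on $B$. Let $H\le G$ be a random subgroup that contains $h_1,\dots,h_s$. If $w_0$ is a fixed vector with $P_Bw_0=0$, then*
$$
\mathbb E\|P_Hw_0\|^2\le2^{-s}\|w_0\|^2 .
$$

*Proof.* Set $w_i=(w_{i-1}+\pi(h_i)w_{i-1})/2$. Then $P_Bw_i=0$ for all $i$, and
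$$
\mathbb E\big[\|w_i\|^2\mid h_1,\dots,h_{i-1}\big]=\tfrac12\|w_{i-1}\|^2+\tfrac12\langle w_{i-1},P_Bw_{i-1}\rangle=\tfrac12\|w_{i-1}\|^2 .
$$
Since $P_H\pi(h_i)=P_H$, we have $P_Hw_0=P_Hw_s$, whose norm is at most $\|w_s\|$. ∎

### A.3 Short words in two subgroups

The next lemma lets us draw the random generators from a solvable group. Short products of conjugate solvable subgroups were studied by Garonzi et al. (2017). Here we also need all the conjugating elements to come from a single two-generator subgroup. The way we lift generators is in the spirit of Lucchini and Menegazzo (1997).

**Lemma 2.** *Every finite group $G$ has a solvable subgroup $B$ and a subgroup $K=\langle a,b\rangle$ such that each element of $G$ is a product of at most $C\log|G|$ elements of $B\cup K$.*

*Proof.* Fix a chief series $1=G_0<G_1<\dots<G_r=G$. Each $G_i$ is normal in $G$. Each factor $G_i/G_{i-1}$ is either abelian or a direct product of nonabelian simple groups, which we call its components. Conjugation by $G$ permutes the components. We construct $B$ and $K$ with the following properties.

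- **(P1)** The image of $B\cap G_i$ in $G_i/G_{i-1}$ is the whole factor if the factor is abelian. Otherwise, it contains a nontrivial element of every component.
- **(P2)** For every component $U$ of every nonabelian factor, each inner automorphism of $U$ is induced by conjugation by an element of $K$.

We argue by induction on $r$, the case $r=0$ being trivial. Let $N=G_1$. Suppose that $\bar B$ and $\langle\bar a,\bar b\rangle$ have these properties for $G/N$ and the series $(G_i/N)_{i\ge1}$.

*Step 1: the subgroup $B$.* Let $B_0$ be the preimage of $\bar B$ in $G$. If $N$ is abelian, then $B_0$ is solvable, and $B=B_0$ satisfies (P1).

Otherwise, let $Q$ be a Sylow $2$-subgroup of $N$, and let $B$ be the normalizer of $Q$ in $B_0$. The Frattini argument gives $B_0=NB$, so $B$ maps onto $\bar B$. The kernel $B\cap N$ contains the $2$-group $Q$ as a normal subgroup of odd index. It is therefore solvable by (F3), and so is $B$.

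The group $Q$ is a product of Sylow $2$-subgroups of the components of $N$, and these are nontrivial by (F3). This gives (P1) for $i=1$. For $i\ge2$, the group $B\cap G_i$ maps onto $\bar B\cap(G_i/N)$ because $N\le G_i$. Hence (P1) is inherited from $G/N$.

*Step 2: the subgroup $K$.* Choose any lifts $a,b$ of $\bar a,\bar b$. For $i\ge2$, the action of $G$ on $G_i/G_{i-1}$ factors through $G/N$, so (P2) holds there for every choice of lifts. It remains to treat the case of a nonabelian $N=U_1\times\dots\times U_u$.

Form a directed multigraph on $\{1,\dots,u\}$. For each $j$ and each of the two generators $c\in\{a,b\}$, it has an edge from $j$ to the index $c(j)$ defined by $cU_jc^{-1}=U_{c(j)}$. Label this edge by the isomorphism $U_j\to U_{c(j)}$ given by $z\mapsto czc^{-1}$.

Replacing $c$ by $xc$, with $x=(x_1,\dots,x_u)\in N$, leaves the graph unchanged. It composes the label of this edge with conjugation by $x_{c(j)}$. The map $j\mapsto c(j)$ is a bijection. So, by changing the lifts, we can compose the $2u$ labels independently with arbitrary inner automorphisms of their targets.

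Consider a connected piece of the graph with $u'$ vertices, and hence $2u'$ edges. Choose a root $j_0$ and a spanning tree, ignoring directions. There are $u'+1\ge2$ edges outside the tree. Pick two of them, $e_1$ and $e_2$. Let $\theta_j:U_{j_0}\to U_j$ be the composition of labels along the tree, using inverses for edges traversed backwards. If $e_t$ goes from $j$ to $j'$ and has label $\varphi_t$, then
$$
\alpha_t=\theta_{j'}^{-1}\varphi_t\,\theta_j\in\operatorname{Aut}(U_{j_0})
$$
is induced by a word in $a$ and $b$.

Changing only the label of $e_t$ moves $\alpha_t$ through its whole coset of $\operatorname{Inn}(U_{j_0})$, and leaves the other automorphism unchanged. By (F5), we can arrange that $\langle\alpha_1,\alpha_2\rangle\supseteq\operatorname{Inn}(U_{j_0})$. This gives (P2) for $U_{j_0}$. Each $\theta_j$ is induced by an element of $K$, so (P2) follows for every vertex of the piece. Different pieces have disjoint sets of edges, and can be treated simultaneously. This completes the induction.

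*Step 3: word lengths.* We claim that each element of $G_i/G_{i-1}$ has a representative in $G_i$ that is a product of at most $C\log|G_i/G_{i-1}|$ elements of $B\cup K$.

For an abelian factor, one element suffices by (P1). For a component $U$ of a nonabelian factor, choose $z\in B\cap G_i$ whose image is a nontrivial element of $U$. The elements $czc^{-1}$, with $c\in K$, lie in $G_i$ and have length at most three. By (P2), their images include a nontrivial conjugacy class of $U$. By (F4), every element of $U$ has a representative of length at most $C\log|U|$. Multiplying over the components proves the claim.

Now write $g\in G$ as $g_rg_{r-1}\cdots g_1$, choosing such representatives $g_i\in G_i$ successively from the top of the series. The total length is at most $C\sum_i\log|G_i/G_{i-1}|=C\log|G|$. ∎

### A.4 Proof of Theorem 5

*Part 1.* The elements $h_1,\dots,h_s$ in (3) lie in a common maximal solvable subgroup. By (F2), there are at most $e^{CD}D!$ such subgroups. By (F1), each contains at most $3^{Ds}$ tuples of length $s$. Counting also the choices of $a$, $b$ and $g$ gives
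$$
|\mathcal L_s|\le|\mathcal C_s|\le e^{CD}(D!)^4\,3^{Ds}.
$$

*Part 2.* Take $B$ and $K$ from Lemma 2. Since $\log|G|\le D^2$, all word lengths are at most $\Delta=c_0D^2$, for an absolute constant $c_0>0$. Draw $h_1,\dots,h_s$ independently and uniformly from $B$, and set
$$
H=\langle K,h_1,\dots,h_s\rangle\in\mathcal L_s .
$$

Fix a representation $\pi$. On the $G$-invariant closed subspace $V_0=\ker P_G$, consider the bounded self-adjoint operator
$$
L=(I-P_K)+(I-P_B),\qquad\langle w,Lw\rangle=\|(I-P_K)w\|^2+\|(I-P_B)w\|^2 .
$$
For $c\in K$ we have $\pi(c)w-w=(\pi(c)-I)(I-P_K)w$, and the same identity holds with $B$ in place of $K$. So $\|\pi(c)w-w\|\le2\langle w,Lw\rangle^{1/2}$ for all $c\in B\cup K$. Summing along a word, we get
$$
\|\pi(g)w-w\|\le2\Delta\,\langle w,Lw\rangle^{1/2}\qquad\text{for all }g\in G .
$$
For $w\in V_0$, the average of $w-\pi(g)w$ over $g\in G$ equals $w$. Hence $\|w\|^2\le4\Delta^2\langle w,Lw\rangle$. It follows that $L$ is invertible on $V_0$, with $\|L^{-1}\|\le4\Delta^2$.

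Given $v$, put $v_0=v-P_Gv\in V_0$ and $w=L^{-1}v_0$. This vector $w$ does not depend on $h_1,\dots,h_s$. Since $K\le H\le G$, we have $P_HP_G=P_G$ and $P_H(I-P_K)=0$. Therefore
$$
P_Hv-P_Gv=P_Hv_0=P_HLw=P_H(I-P_B)w .
$$
Lemma 1, applied to $w_0=(I-P_B)w$, now gives
$$
\mathbb E\|P_Hv-P_Gv\|^2\le2^{-s}\|(I-P_B)w\|^2\le2^{-s}\langle w,Lw\rangle=2^{-s}\langle L^{-1}v_0,v_0\rangle\le4\Delta^22^{-s}\|v\|^2 .
$$
This is the claim, with $c_1=4c_0^2$.

*Part 3.* Apply part 2 to the space of maps from $G$ to the given Hilbert space, with squared norm $|G|^{-1}\sum_{g\in G}\|\psi(g)\|^2$ and action $(\pi(h)\psi)(g)=\psi(gh)$. In this representation, $(P_H\psi)(g)=\bar\psi(gH)$ and $(P_G\psi)(g)=\bar\psi(G)$. ∎

## Appendix B. Proofs of the excess risk bounds

### B.1 Hold-out selection

The following lemma is standard. We include a proof, which uses the offset argument of Liang et al. (2015).

**Lemma 3.** *Let $|y|\le1$, and let $\mathcal F$ be a fixed finite class of functions with values in $[-1,1]$. Suppose that, for any $m'$ input points, the value vectors of $\mathcal F$ can be covered within $1/m'$ in the maximum norm by at most $J$ vectors of $[-1,1]^{m'}$. Then hold-out selection satisfies, for every $\eta\in(0,1]$,*
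$$
\mathbb E\,\mathcal E(\hat f)\le(1+\eta)\min_{f\in\mathcal F}\mathcal E(f)+\frac{41\log J}{\eta\,m'}+\frac{22}{m'} .
$$

*Proof.* Let $\zeta_i$ be independent variables with $\mathbb Ee^{t\zeta_i}\le e^{t^2/2}$ for all real $t$. For any $J$ fixed vectors $u$ and any $\beta>0$,
$$
\mathbb E\max_u\sum_i(\zeta_iu_i-\beta u_i^2)\le\frac{\log J}{2\beta}.\tag{5}
$$
Indeed, the exponential of $2\beta$ times each sum has expectation at most one, and (5) follows from Jensen's inequality.

Write $\hat{\mathbb E}$ for the validation mean, $\xi=y-f_*(x)$ and $h=f-f_*$. Hold-out selection minimizes $\hat{\mathbb E}[h^2-2\xi h]$, which has expectation $\mathcal E(f)$ for each fixed $f$. Therefore
$$
\mathbb E\,\mathcal E(\hat f)-(1+\eta)\min_f\mathcal E(f)\le
\underbrace{\mathbb E\max_f\Big(\mathcal E(f)-(1+\tfrac\eta2)\hat{\mathbb E}h^2\Big)}_{\mathrm I}
+\underbrace{\mathbb E\max_f\Big(2(1+\eta)\hat{\mathbb E}\xi h-\tfrac\eta2\hat{\mathbb E}h^2\Big)}_{\mathrm{II}} .
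$$

For term II, condition on the inputs. The noise variables are centered and lie in intervals of length two, so Hoeffding's lemma allows us to use (5). Since $|h|\le2$ and $|\xi|\le2$, passing to the cover costs at most $10/m'$. Taking $\beta=\eta/(4+4\eta)$ gives
$$
\mathrm{II}\le\frac{16\log J}{\eta m'}+\frac{10}{m'} .
$$

For term I, Jensen's inequality lets us replace $\mathcal E(f)$ by the mean $\hat{\mathbb E}'h^2$ over an independent sample of size $m'$. We have
$$
\hat{\mathbb E}'h^2-(1+\tfrac\eta2)\hat{\mathbb E}h^2=(1+\tfrac\eta4)(\hat{\mathbb E}'-\hat{\mathbb E})h^2-\tfrac\eta4(\hat{\mathbb E}'+\hat{\mathbb E})h^2 .
$$
Swapping paired points according to independent uniform signs $\zeta_i$ gives
$$
\mathrm I\le\frac2{m'}\,\mathbb E\max_f\sum_i\Big((1+\tfrac\eta4)\zeta_i\,h(x_i')^2-\tfrac\eta4h(x_i')^2\Big).
$$
Passing to the cover costs at most $12/m'$. Now use $h^2\ge h^4/4$, and apply (5) to the squared values with $\beta=\eta/(16+4\eta)$. This yields $\mathrm I\le25\log J/(\eta m')+12/m'$. ∎

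We apply Lemma 3 conditionally on the training set and on the randomness of the learners. We then take expectations, and bound the expected minimum by the minimum of the expectations.

### B.2 Kernel ridge regression: proof of Theorem 1

**Lemma 4.** *Let $\lambda\in(0,1]$, and suppose that $\|\Phi_A(z)-\Phi_G(z)\|\le\delta$ at all training and validation inputs $z$. Then $|\hat f_{A,\lambda}(z)-\hat f_{G,\lambda}(z)|\le4\delta/\lambda^2$ at these inputs.*

*Proof.* The solution of (1) is $\hat w_{A,\lambda}=(\hat\Sigma_A+\lambda I)^{-1}\hat b_A$, where
$$
\hat\Sigma_A=\frac1m\sum_i\Phi_A(x_i)\otimes\Phi_A(x_i),\qquad\hat b_A=\frac1m\sum_iy_i\Phi_A(x_i).
$$
All features have norm at most one, so $\|\hat\Sigma_A-\hat\Sigma_G\|\le2\delta$ and $\|\hat b_A-\hat b_G\|\le\delta$. Also $\|\hat w_{G,\lambda}\|\le1/\lambda$. The identity
$$
\hat w_{A,\lambda}-\hat w_{G,\lambda}=(\hat\Sigma_A+\lambda I)^{-1}\big[\hat b_A-\hat b_G-(\hat\Sigma_A-\hat\Sigma_G)\hat w_{G,\lambda}\big]
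$$
gives $\|\hat w_{A,\lambda}-\hat w_{G,\lambda}\|\le3\delta/\lambda^2$. The predictions at $z$ thus differ by at most $3\delta/\lambda^2+\delta/\lambda$. Clipping does not increase this difference. ∎

*Proof of Theorem 1.* Let $\delta=\lambda_0^2/(4m')$, and let $s\ge1$ be the least integer with $n\varepsilon_s\le\delta^2$. Then $s\le C\log(Dn/\lambda_0)$.

Fix the training set and any $m'$ further inputs, and list all the inputs as $z_1,\dots,z_n$. The map
$$
\psi(g)=\big(k(gz_i,\cdot)\big)_{i=1}^n\in\mathcal H^n
$$
satisfies $\|\psi(g)\|^2\le n$. By part 3 of Theorem 5, for each $G\le S_D$ there is an $A\in\mathcal C_s$ with
$$
\sum_{i=1}^n\|\Phi_A(z_i)-\Phi_G(z_i)\|^2\le n\varepsilon_s\le\delta^2 .
$$
By Lemma 4, the functions $\hat f_{A,\lambda}$, with $A\in\mathcal C_s$ and $\lambda\in\Lambda$, cover all the candidates within $1/m'$ on these inputs. So Lemma 3 applies with
$$
\log J\le CD\log(Dn/\lambda_0)+\log|\Lambda| .
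$$
The candidates also cover themselves, which by (F2) allows $\log J\le CD^2+\log|\Lambda|$. Taking the smaller bound proves the theorem. ∎

### B.3 Other learners: proofs of Theorems 2 and 3

For Theorem 2, we compare the laws of two noisy runs. Abbe and Sandon (2020) use a comparison of this kind to prove lower bounds for gradient descent.

*Proof of Theorem 2.* Fix $G\le S_D$. Let $\mathbb P_A$ be the joint law of the training set, the internal randomness and the $T$ answers when the learner is run with $A$. Given the past, the query $\psi_t$ is the same under $\mathbb P_A$ and $\mathbb P_G$, and the two answers are Gaussian with the same covariance. The chain rule gives
$$
\operatorname{KL}(\mathbb P_G\,\|\,\mathbb P_A)=\frac1{2\sigma^2}\sum_{t=1}^T\mathbb E_{\mathbb P_G}\|\bar\psi_t(G)-\bar\psi_t(A)\|^2 .
$$
The queries on the right are generated under $\mathbb P_G$, so their law does not depend on $A$. Average over the random coset of Theorem 5, and exchange the two expectations. We find a deterministic $A\in\mathcal C_s$ with
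$$
\operatorname{KL}(\mathbb P_G\,\|\,\mathbb P_A)\le\frac{T\varepsilon_s}{2\sigma^2}\le\frac{c_1}{2m'^2}.
$$
The excess risk of the output is a fixed function of the transcript, with values in $[0,4]$. By Pinsker's inequality,
$$
\mathbb E\,\mathcal E(\hat f_A)\le\mathbb E\,\mathcal E(\hat f_G)+\frac{2\sqrt{c_1}}{m'} .
$$
It remains to apply Lemma 3 with $J=|\mathcal C_s|$, whose logarithm is at most $CD\log(DTm'/\sigma)$. ∎

*Proof of Theorem 3.* For output averaging, fix any $m'$ inputs and let $\psi(g)=(\tilde f(gx_i'))_{i=1}^{m'}$, so that $\|\psi(g)\|^2\le m'$. Take the least $s\ge1$ with $\varepsilon_s\le m'^{-3}$. By part 3 of Theorem 5, the vectors $\bar\psi(A)$, with $A\in\mathcal C_s$, cover all the $\bar\psi(G)$ within $1/m'$. So Lemma 3 applies with $\log J\le CD\log(Dm')$.

For weight sharing, take the least $s\ge1$ with $q\varepsilon_s<1$. Fix $G$, and let $H$ be its random subgroup from Theorem 5. Since $W_G\subset W_H$, the operator $P_H-P_G$ is an orthogonal projection of rank $\dim W_H-\dim W_G$. Summing part 2 of Theorem 5 over an orthonormal basis gives
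$$
\mathbb E\,[\dim W_H-\dim W_G]\le q\varepsilon_s<1 .
$$
Hence $W_H=W_G$ for some $H\in\mathcal L_s$. There are therefore at most $|\mathcal L_s|\le(Dq)^{CD}$ distinct subspaces, and Lemma 3 applies with this value of $J$. ∎

## Appendix C. Proof of Theorem 4

**Construction.** Let $t=\lfloor D/4\rfloor\ge D/8$. Label $2t$ coordinates by pairs $(j,b)\in\{1,\dots,t\}\times\mathbb F_2$. Label $2\ell$ further coordinates by pairs $[i,c]\in\{1,\dots,\ell\}\times\mathbb F_2$. For $u\in\mathbb F_2^\ell$, let $x(j,b,u)$ have ones at $(j,b)$ and at $[1,u_1],\dots,[\ell,u_\ell]$, and zeros elsewhere. The input marginal is uniform on the set $X_0$ of these $t2^{\ell+1}$ points.

Set $\tau^2=t\ell/(8n)$, which is less than one. For $a=(a_1,\dots,a_t)\in(\mathbb F_2^\ell)^t$, let $\rho_a$ have labels in $\{-1,1\}$ with conditional mean
$$
f_a\big(x(j,b,u)\big)=\tau\,(-1)^{b+a_j\cdot u}.
$$
Let $G_a$ be generated by the following permutations of coordinates:

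- for each $v\in\mathbb F_2^\ell$, the map sending $(j,b)$ to $(j,b+a_j\cdot v)$ and $[i,c]$ to $[i,c+v_i]$;
- for each pair $j,j'$ with $a_j=a_{j'}$, the map exchanging $(j,b)$ with $(j',b)$ for both values of $b$.

A map of the first kind sends $x(j,b,u)$ to $x(j,b+a_j\cdot v,u+v)$. So $G_a$ preserves $X_0$, and its orbits in $X_0$ are the level sets of the pair $(a_j,\ b+a_j\cdot u)$. It follows that $\rho_a$ is invariant, and that there are at most $2\min\{t,2^\ell\}\le\nu$ orbits.

**Part 1.** Draw $a$ uniformly, and let $Z$ consist of the $n$ samples and any randomness of the estimator. Let $\rho_\circ$ have the same input marginal and independent fair labels. Then $\operatorname{KL}(\rho_a\|\rho_\circ)\le\chi^2(\rho_a\|\rho_\circ)=\tau^2$. Since the $a_j$ are independent, the mutual informations satisfy
$$
\sum_{j=1}^tI(a_j;Z)\le I(a;Z)\le n\tau^2=\frac{t\ell}8 .\tag{6}
$$

Restrict attention to the inputs with first index $j$. There, the $2^\ell$ possible regression functions are orthogonal in $L^2(\rho_X)$, and each has squared norm $\tau^2/t$. Let $\hat a_j$ index one that is closest to $\hat f$. If $\hat a_j\ne a_j$, these inputs contribute at least $\tau^2/(2t)$ to $\mathcal E(\hat f)$.

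Put $p_j=\mathbb P(\hat a_j=a_j)$ and $\bar p=t^{-1}\sum_jp_j$, and write $\operatorname{kl}$ for the binary relative entropy. Data processing gives $I(a_j;Z)\ge\operatorname{kl}(p_j\|2^{-\ell})$. By convexity and (6), $\operatorname{kl}(\bar p\|2^{-\ell})\le\ell/8$.

On the other hand, $\operatorname{kl}(3/4\|2^{-\ell})>\ell/8$. For $\ell=1$ the left side exceeds $0.13$, and for $\ell\ge2$ it is at least $0.51\ell-0.57$. Since $p\mapsto\operatorname{kl}(p\|2^{-\ell})$ increases on $[2^{-\ell},1]$, we conclude that $\bar p<3/4$. Averaging over $a$, we get
$$
\mathbb E\,\mathcal E(\hat f)\ge(1-\bar p)\frac{\tau^2}2\ge\frac{t\ell}{64n}\ge\frac{D\ell}{512n}.
$$

**Part 2.** Predict the mean training label on each orbit, and zero on orbits with no training point. Consider an orbit of probability $p$ that receives $M$ training points. Since $f_a$ is constant on it, the conditional mean squared error is at most $1/M$ if $M\ge1$, and at most $1$ if $M=0$. In both cases it is at most $2/(M+1)$.

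As $M$ is binomial, $\mathbb E[1/(M+1)]\le1/((m+1)p)$. So each orbit contributes at most $2/m$ to the risk, and the total is at most $2\nu/m$.

**Part 3.** The Gram matrix of $k$ on $X_0$ is a tensor product of $\ell+1$ matrices, one for the pair $(j,b)$ and one for each bit of $u$. Each has the form $(1-e^{-2})I+e^{-2}\mathbf 1\mathbf 1^\top$. So the least eigenvalue of the Gram matrix is at least $2^{-(\ell+1)}$. The minimum-norm interpolant $w\in\mathcal H$ of $f_a$ on $X_0$ therefore satisfies
$$
\|w\|^2\le2^{\ell+1}\tau^2|X_0|=\frac{t^2\ell\,4^{\ell+1}}{8n}\le1,
$$
where we used $\ell\le2^\ell$ and $n\ge D^28^\ell$.

Both $X_0$ and $f_a$ are invariant, so $\langle w,\Phi_{G_a}(x)\rangle=f_a(x)$ on $X_0$. The feature map $\Phi_{G_a}$ is constant on orbits, so $\mathcal N_{G_a}(\lambda)\le\nu$. With $\lambda=1/m$, inequality (4) bounds the risk by $(4+2\nu)/m$. This is at most $4\nu/m$, since $\nu\ge4$.

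**Part 4.** Let $N=|X_0|\le n$. The learner makes the single query
$$
\psi(g)=N^{-1/2}\big(\mathbf 1\{gx=x'\}\big)_{x,x'\in X_0},
$$
which has norm at most one. The entry of $\bar\psi(G_a)$ at $(x,x')$ is at least $N^{-3/2}$ if the two points share an orbit, and is zero otherwise.

The learner thresholds the answer at $N^{-3/2}/2$. With $\sigma=n^{-3}$, this recovers the orbits except with probability at most $N^2e^{-n^3/8}\le1/n$. If the result is an equivalence relation, the learner applies the rule of part 2 to its classes. Otherwise it outputs zero. Its expected excess risk is at most $2\nu/m+4/n\le4\nu/m$. ∎
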